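# Short Proofs of the Convergence Conditions for Nash Equilibrium Seeking in Quadratic Games With Delayed Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Yan, Yue, and Wu proposed a best-response algorithm for seeking the Nash equilibrium (NE) of a diagonally dominant quadratic game. The agents communicate over a connected undirected graph with a constant delay of $\tau$ steps. Their main theorem states that, for $\tau\ge2$, the algorithm converges whenever a certain linear matrix inequality (LMI) is feasible. This paper proves that theorem, with exponential convergence, by evaluating the LMI at a single vector. No Lyapunov-Krasovskii functional is constructed, and no separate analysis of the limit is needed. Their convergence theorem for $\tau=1$ is recovered from a single entry of an eigenvector. In the same setting, the latter argument gives exponential convergence for every $\tau\ge1$ when the learning rate is at most $1/((2\tau-1)(1+d_{\max}))$, where $d_{\max}$ is the largest degree of the graph.

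## I. Introduction

Quadratic games are a standard model for Nash equilibrium (NE) seeking, because their best responses are affine and their equilibria solve a linear system [1]. When an agent cannot observe all other agents, it can respond to estimates that are maintained through a consensus protocol [2].

Jiang, Yan, Yue, and Wu [3] studied such a scheme when both strategies and estimates arrive $\tau$ steps late. Their main result [3, Th. 1] guarantees convergence for $\tau\ge2$ under a linear matrix inequality (LMI). Its proof passes to the increments of the state, constructs a three-part Lyapunov-Krasovskii functional, and bounds its forward difference by the summation inequality of Seuret, Gouaisbaut, and Fridman [4]. A nonsingularity theorem and a consensus argument then identify the limit. For $\tau=1$, a second result [3, Th. 2] is obtained from the geometry of Geršgorin disks, with the eigenvalue $1$ excluded separately.

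The present approach combines several known ideas. Testing a matrix inequality on an eigenvector is the classical way to deduce stability from Stein's inequality [5]. For continuous-time delay systems, frequency-domain readings of LMIs appear in [6]–[8]. The closest of these is the quadratic separation approach of Ariba, Gouaisbaut, Seuret, and Peaucelle [7], which bounds delay-dependent complex functions by Bessel's inequality. In discrete time, Gyurkovics, Kiss, Nagy, and Takács [9] derive the inequality of [4] from orthogonal polynomials and use it inside a functional. We use the first two of these polynomials, for one scalar sequence. Our treatment of $\tau=1$ follows the largest-entry argument for diagonally dominant matrices [10], [11]. The factor $2\tau-1$ in its extension is familiar from the delayed consensus condition of Tian and Liu [12].

Throughout, the game is strictly diagonally dominant, the graph is undirected and connected, and the delay is constant. The paper makes two contributions.

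- For $\tau\ge2$, we prove [3, Th. 1] under the same LMI, and obtain exponential convergence. A mode that does not decay supplies a vector at which the LMI fails. The proof covers $\tau=2$, where one coefficient of the LMI printed in [3] is undefined, whatever value that coefficient is given.
- For $\tau=1$, we give a short proof of [3, Th. 2] that includes the endpoint $\delta_1$ of its range of learning rates. One more scalar inequality extends it to all delays and all learning rates up to $\delta_1/(2\tau-1)$. This supplies an explicit convergent learning rate for $\tau\ge2$, which was left undetermined in [3, Remark 3].

Section II recalls the game. Section III states the algorithm and proves the convergence results, and Section IV concludes.

*Notations:* $\mathbf I$ is an identity matrix, $\mathbf 1_n$ is the all-ones vector, and $\otimes$ is the Kronecker product. The operators $\operatorname{col}$ and $\operatorname{diag}$ form stacked vectors and block diagonal matrices. The superscripts $\top$ and $\mathsf H$ denote the transpose and the conjugate transpose. $\mathbb S_+^m$ is the set of real symmetric positive definite $m\times m$ matrices. A real symmetric definite matrix defines a Hermitian form of the same sign on complex vectors.

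For a graph on $\mathcal N=\{1,\dots,n\}$, we set $\alpha_{ij}=1$ if $i$ and $j$ are adjacent and $\alpha_{ij}=0$ otherwise, with $\alpha_{ii}=0$. The neighbor set of $i$ is $\mathcal N_i$, and the Laplacian is $\mathcal L$. Vectors of length $n^2$ are indexed by pairs $(i,j)$ in lexicographic order.

## II. Problem Formulation

### A. Static Quadratic Game

There are $n\ge2$ agents, placed at the nodes of a connected undirected graph. Agent $i$ chooses $s_i\in\mathbb R$ to maximize

$$
J_i(\mathbf s)=\tfrac12\mathbf s^\top A_i\mathbf s+\mathbf b_i^\top\mathbf s+g_i .
$$

Here $\mathbf s=(s_1,\dots,s_n)^\top$, the real matrix $A_i=[a^i_{kj}]$ is symmetric with $a^i_{ii}<0$, and $\mathbf b_i=(b^i_1,\dots,b^i_n)^\top$.

**Definition 1.** A profile $\mathbf s^*$ is an NE if no agent $i$ can increase $J_i$ from $J_i(\mathbf s^*)$ by changing only $s_i$.

**Assumption 1.** $|a^i_{ii}|>\sum_{j\ne i}|a^i_{ij}|$ for every $i\in\mathcal N$.

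### B. Best Responses

Define $M_{ii}=0$, $M_{ij}=-a^i_{ij}/a^i_{ii}$ for $j\ne i$, and $c_i=-b^i_i/a^i_{ii}$. Since $J_i$ is strictly concave in $s_i$, the unique best response of agent $i$ to $\mathbf s$ is $\sum_jM_{ij}s_j+c_i$. The NEs are therefore the solutions of

$$
\mathbf s^*=M\mathbf s^*+\mathbf c. \tag{1}
$$

Assumption 1 says that $\sum_j|M_{ij}|<1$ for every $i$, so (1) has exactly one solution.

## III. Analysis of the Seeking Algorithm for NE

### A. The Seeking Algorithm

Let $\hat s_{ij}(t)$ be agent $i$'s estimate of $s_j(t)$.

**Algorithm 1** ([3]). Fix an integer delay $\tau\ge1$ and a learning rate $\xi>0$. Choose arbitrary initial values $\hat s_{ij}(k)$ for $-\tau\le k\le-1$ and $s_i(k)$ for $-\tau\le k\le0$. For $t=0,1,\dots$ and all $i,j\in\mathcal N$, set

$$
\hat s_{ij}(t)=\hat s_{ij}(t-1)+\xi\Big[\sum_{k\in\mathcal N_i}\big(\hat s_{kj}(t-\tau)-\hat s_{ij}(t-\tau)\big)+\alpha_{ij}\big(s_j(t-\tau)-\hat s_{ij}(t-\tau)\big)\Big], \tag{2}
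$$

$$
s_i(t+1)=\sum_{l}M_{il}\,\hat s_{il}(t)+c_i. \tag{3}
$$

By (1), the constants $s_j(t)=\hat s_{ij}(t)=s_j^*$ solve (2)–(3). Subtracting this solution shows that the error

$$
\mathbf x(t)=\operatorname{col}\big(\mathbf 1_n\otimes(\mathbf s(t)-\mathbf s^*),\ \hat{\mathbf s}(t)-\mathbf 1_n\otimes\mathbf s^*\big)\in\mathbb R^{2n^2}
$$

satisfies

$$
\mathbf x(t)=H_1\mathbf x(t-1)+H_2\mathbf x(t-\tau),\qquad t\ge1. \tag{4}
$$

The matrices are those of [3]:

$$
H_1=\begin{bmatrix}\mathbf 0&\mathbf 1_n\otimes N\\ \mathbf 0&\mathbf I\end{bmatrix},\qquad
H_2=\xi\begin{bmatrix}\mathbf 0&\mathbf 0\\ B&-(\mathcal L\otimes\mathbf I_n+B)\end{bmatrix},
$$

where $B=\operatorname{diag}(\alpha_{11},\alpha_{12},\dots,\alpha_{nn})$, and $N\in\mathbb R^{n\times n^2}$ is block diagonal with the rows of $M$ as its blocks.

We say that Algorithm 1 *converges globally exponentially* to $\mathbf s^*$ if there are $\beta>0$ and $\gamma\in(0,1)$ such that, for all initial values and all $t\ge0$,

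$$
\|\mathbf x(t)\|\le\beta\gamma^t\max_{1-\tau\le k\le0}\|\mathbf x(k)\|.
$$

Call $(\lambda,\mathbf u)\in\mathbb C\times\mathbb C^{2n^2}$ a *non-decaying mode* if

$$
\lambda^\tau\mathbf u=\lambda^{\tau-1}H_1\mathbf u+H_2\mathbf u,\qquad \mathbf u\ne\mathbf 0,\qquad|\lambda|\ge1. \tag{5}
$$

To prove global exponential convergence, it suffices to exclude such modes. Indeed, (4) advances $\operatorname{col}(\mathbf x(t),\dots,\mathbf x(t-\tau+1))$ by a fixed companion matrix. An eigenvector of this matrix for an eigenvalue $\lambda$ has the form $\operatorname{col}(\lambda^{\tau-1}\mathbf u,\dots,\lambda\mathbf u,\mathbf u)$, where $\mathbf u\ne\mathbf 0$ satisfies the equation in (5). If there is no non-decaying mode, all eigenvalues have modulus less than one. The powers of the matrix then decay exponentially, by its Jordan form.

### B. Convergence Analysis of Algorithm 1 With $\tau\ge2$

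Let $h=\tau-1$. Put $\kappa=\frac{3\tau}{(\tau-1)(\tau-2)}$ if $\tau\ge3$, and let $\kappa$ be any real number if $\tau=2$. Define

$$
E_1=\begin{bmatrix}\mathbf I&\mathbf 0&\mathbf 0\\-\mathbf I&\mathbf 0&\mathbf I\end{bmatrix},\quad
E_2=\begin{bmatrix}H_1&H_2&\mathbf 0\\ \mathbf 0&-\mathbf I&\mathbf I\end{bmatrix},\quad
D=\begin{bmatrix}H_1-\mathbf I&H_2&\mathbf 0\\ \mathbf I&-\mathbf I&\mathbf 0\\ \mathbf I&\mathbf I&-\frac2\tau\mathbf I\end{bmatrix}.
$$

The following is [3, Th. 1], with exponential convergence in place of asymptotic convergence.

**Theorem 1.** *Let Assumption 1 hold, and let $\tau\ge2$ and $\xi>0$. Suppose that some $Q_1\in\mathbb S_+^{4n^2}$ and $Q_2,Q_3\in\mathbb S_+^{2n^2}$ satisfy*

$$
F:=E_2^\top Q_1E_2-E_1^\top Q_1E_1+\operatorname{diag}(Q_2,-Q_2,\mathbf 0)+D^\top\operatorname{diag}\big(hQ_3,-\tfrac1hQ_3,-\kappa Q_3\big)D\prec0. \tag{6}
$$

*Then Algorithm 1 converges globally exponentially to the NE $\mathbf s^*$.*

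*Proof.* Suppose that $(\lambda,\mathbf u)$ is a non-decaying mode. Put

$$
\sigma=\sum_{k=0}^h\lambda^k,\qquad z_k=\lambda^k-\lambda^{k-1},\qquad \mathbf v=\operatorname{col}(\lambda^h\mathbf u,\ \mathbf u,\ \sigma\mathbf u)\ne\mathbf 0 .
$$

From (5) and $\sigma-1=\lambda(\sigma-\lambda^h)$, we get

$$
E_2\mathbf v=\lambda E_1\mathbf v,\qquad D\mathbf v=\operatorname{col}(z_\tau\mathbf u,\ \phi_1\mathbf u,\ \phi_2\mathbf u),
$$

where $\phi_1=\lambda^h-1$ and $\phi_2=\lambda^h+1-2\sigma/\tau$. Hence

$$
\begin{aligned}
\mathbf v^{\mathsf H}F\mathbf v={}&(|\lambda|^2-1)\,(E_1\mathbf v)^{\mathsf H}Q_1(E_1\mathbf v)+(|\lambda|^{2h}-1)\,\mathbf u^{\mathsf H}Q_2\mathbf u\\
&+\Big(h|z_\tau|^2-\tfrac1h|\phi_1|^2-\kappa|\phi_2|^2\Big)\,\mathbf u^{\mathsf H}Q_3\mathbf u .
\end{aligned} \tag{7}
$$

The first two terms are nonnegative because $|\lambda|\ge1$.

For the third term, let $w_k=2k/\tau-1$, and let all sums run over $1\le k\le h$. Telescoping gives $\sum z_k=\phi_1$ and $\sum kz_k=\tau\lambda^h-\sigma$, so $\sum w_kz_k=\phi_2$. Moreover, $\sum w_k=0$. If $\tau\ge3$, then $\sum w_k^2=1/\kappa$, and if $\tau=2$, then $w_1=\phi_2=0$. In both cases, expanding the squares gives

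$$
0\le\sum\Big|z_k-\frac{\phi_1}{h}-\kappa\phi_2w_k\Big|^2=\sum|z_k|^2-\tfrac1h|\phi_1|^2-\kappa|\phi_2|^2. \tag{8}
$$

Since $z_\tau=\lambda^{\tau-k}z_k$, we have $\sum|z_k|^2\le h|z_\tau|^2$. The third term of (7) is therefore nonnegative as well. Thus $\mathbf v^{\mathsf H}F\mathbf v\ge0$, contradicting (6). $\square$

**Remark 1.** The vector $\mathbf v$ is the augmented state of [3], evaluated on a geometric sequence. Its three blocks are multiples of one vector, so the matrix $Q_3$ factors out in (7). All that remains of the summation inequality [4, Lemma 2] is its scalar instance (8), which is Bessel's inequality for two orthogonal vectors (compare [9]). Because (4) describes the error rather than the increments, the limit is known from the outset. The nonsingularity and consensus arguments of [3] are then unnecessary.

**Remark 2.** In [3], the coefficient $\kappa$ is written as $3\tau/(\tau^2-3\tau+2)$ for all $\tau\ge2$, which is undefined at $\tau=2$. Theorem 1 allows any real value there. One could also read the coefficient as $+\infty$, so that its term is dropped and negativity is required only on the kernel of the last block row of $D$. The proof covers this reading too, since $\phi_2=0$ places $\mathbf v$ in that kernel.

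**Remark 3.** Assumption 1 can be omitted from Theorem 1. It served only to make $\mathbf I-M$ invertible, and played no part in excluding (5). If $M\mathbf y=\mathbf y$ for some $\mathbf y\ne\mathbf 0$, then $\lambda=1$ and $\mathbf u=\operatorname{col}(\mathbf 1_n\otimes\mathbf y,\mathbf 1_n\otimes\mathbf y)$ satisfy (5). So (6) itself implies that the NE exists and is unique.

### C. Convergence Analysis of Algorithm 1 With $\tau=1$, and an Extension

Let $d_{ij}=\mathcal L_{ii}+\alpha_{ij}$. The bound on the learning rate in [3, Th. 2] is

$$
\delta_1=\min_{i,j}d_{ij}^{-1}=\frac1{1+d_{\max}},\qquad d_{\max}=\max_i\mathcal L_{ii}.
$$

We first write (5) entrywise, for any $\tau\ge1$. Split $\mathbf u=\operatorname{col}(\mathbf p,\mathbf q)$ with $\mathbf p,\mathbf q\in\mathbb C^{n^2}$. The first block of (5) gives $\mathbf p=\mathbf 1_n\otimes\mathbf y$, where

$$
y_j=\lambda^{-1}\sum_lM_{jl}\,q_{jl}. \tag{9}
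$$

In particular, $\mathbf q\ne\mathbf 0$. With $z=\lambda^\tau-\lambda^{\tau-1}$, the second block reads

$$
(z+\xi d_{ij})\,q_{ij}=\xi\Big(\sum_{k\in\mathcal N_i}q_{kj}+\alpha_{ij}y_j\Big). \tag{10}
$$

**Theorem 2.** *Let Assumption 1 hold, and let $\tau=1$ and $0<\xi\le\delta_1$. Then Algorithm 1 converges globally exponentially to the NE $\mathbf s^*$.*

*Proof.* Suppose that a non-decaying mode exists. Since $z=\lambda-1$ and $\xi d_{ij}\le1$, the triangle inequality gives $|z+\xi d_{ij}|\ge|\lambda|-(1-\xi d_{ij})$. Hence

$$
|z+\xi d_{ij}|\ge\xi d_{ij}\qquad\text{for all }i,j. \tag{11}
$$

Let $m=\max_{i,j}|q_{ij}|>0$. By (9) and Assumption 1, $|y_j|<m$ for every $j$. Among the pairs with $|q_{ij}|=m$, choose one that minimizes the graph distance from $i$ to $\mathcal N_j$. This distance is finite by connectivity. If it is zero, then $\alpha_{ij}=1$. Otherwise some $k\in\mathcal N_i$ is closer to $\mathcal N_j$, and so $|q_{kj}|<m$.

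In either case, the parentheses on the right of (10) contain $d_{ij}$ terms of modulus at most $m$, at least one of which has modulus less than $m$. The right side of (10) thus has modulus less than $\xi d_{ij}m$. By (11), the left side has modulus at least $\xi d_{ij}m$, a contradiction. $\square$

The delay and the upper bound on $\xi$ were used only to obtain (11). This leads to an explicit condition for every delay.

**Theorem 3.** *Let Assumption 1 hold, and let $\tau\ge1$ and*

$$
0<\xi\le\frac{\delta_1}{2\tau-1}. \tag{12}
$$

*Then Algorithm 1 converges globally exponentially to the NE $\mathbf s^*$.*

*Proof.* It suffices to verify (11) for $|\lambda|\ge1$. If $\lambda=1$, then $z=0$ and (11) holds. Otherwise,

$$
\frac1z=\frac1{\lambda-1}-\sum_{k=1}^{\tau-1}\lambda^{-k},\qquad
2\operatorname{Re}\frac1{\lambda-1}=\frac{|\lambda|^2-1}{|\lambda-1|^2}-1\ge-1 .
$$

It follows that $2\operatorname{Re}(1/z)\ge-(2\tau-1)$. For $r=\xi d_{ij}$, condition (12) gives $r(2\tau-1)\le1$, and therefore

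$$
|z+r|^2-r^2=|z|^2\big(1+2r\operatorname{Re}(1/z)\big)\ge0 .
$$

This is (11), and the rest of the proof of Theorem 2 applies unchanged. $\square$

**Example 1.** On a ring, (12) becomes $\xi\le1/(6\tau-3)$, whatever the number of agents. On the five-agent wheel of [3, Example 1], $\delta_1=1/5$. Theorem 3 then guarantees convergence for $\xi\le1/25$ when $\tau=3$, and for $\xi\le1/35$ when $\tau=4$. For that game, [3] reports that (6) is numerically feasible at $\tau=3$ and $\xi=0.08$. The explicit condition (12) thus complements Theorem 1 and does not replace it.

## IV. Conclusion

Both convergence theorems of [3] were obtained by excluding non-decaying modes of the error recursion. For $\tau\ge2$, such a mode makes the LMI fail at an explicit vector. For $\tau=1$ and $\xi\le\delta_1$, the mode equation fails at a largest entry. Under diagonal dominance and connectivity, the second argument extends to every constant delay when $\xi\le\delta_1/(2\tau-1)$. These conditions are sufficient, and the exact range of convergent learning rates is not determined here. The proofs rely on time invariance, so time-varying delays would need a further argument.

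## References

[1] P. Frihauf, M. Krstic, and T. Başar, "Nash equilibrium seeking in noncooperative games," *IEEE Trans. Autom. Control*, vol. 57, no. 5, pp. 1192–1207, 2012.

[2] M. Ye and G. Hu, "Distributed Nash equilibrium seeking by a consensus based approach," *IEEE Trans. Autom. Control*, vol. 62, no. 9, pp. 4811–4818, 2017.

[3] K. Jiang, Y. Yan, M. Yue, and Y. Wu, "Seeking Nash equilibrium in non-cooperative quadratic games under delayed information exchange," arXiv:2602.18751, 2026.

[4] A. Seuret, F. Gouaisbaut, and E. Fridman, "Stability of discrete-time systems with time-varying delays via a novel summation inequality," *IEEE Trans. Autom. Control*, vol. 60, no. 10, pp. 2740–2745, 2015.

[5] P. Stein, "Some general theorems on iterants," *J. Res. Nat. Bur. Standards*, vol. 48, pp. 82–83, 1952.

[6] J. Zhang, C. R. Knospe, and P. Tsiotras, "Stability of time-delay systems: Equivalence between Lyapunov and scaled small-gain conditions," *IEEE Trans. Autom. Control*, vol. 46, no. 3, pp. 482–486, 2001.

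[7] Y. Ariba, F. Gouaisbaut, A. Seuret, and D. Peaucelle, "Stability analysis of time-delay systems via Bessel inequality: A quadratic separation approach," *Int. J. Robust Nonlinear Control*, vol. 28, 2018. HAL: hal-01699172.

[8] J. Humpherys, "Riccati stability without auxiliary matrices," arXiv:2609.06275, 2026.

[9] É. Gyurkovics, K. Kiss, I. Nagy, and T. Takács, "Multiple summation inequalities and their application to stability analysis of discrete-time delay systems," arXiv:1512.02052, 2015.

[10] O. Taussky, "A recurring theorem on determinants," *Amer. Math. Monthly*, vol. 56, no. 10, pp. 672–676, 1949.

[11] P. N. Shivakumar and K. H. Chew, "A sufficient condition for nonvanishing of determinants," *Proc. Amer. Math. Soc.*, vol. 43, pp. 63–66, 1974.

[12] Y.-P. Tian and C.-L. Liu, "Consensus of multi-agent systems with diverse input and communication delays," *IEEE Trans. Autom. Control*, vol. 53, no. 9, pp. 2122–2128, 2008.
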